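# Simultaneous exact controllability of waves by the shape of the domain, in optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet wave equation, without source, in a smooth domain of $\mathbb R^n$, $n\ge2$, whose closure is diffeomorphic to a ball. The only control is a motion of the domain, slower than the waves, which ends at the initial shape. Let $R$ be the radius of the smallest ball containing the domain. We show (i) that in any time $T>2R$ a single motion, of any prescribed finite smoothness, steers a finite linearly independent family of smooth states exactly to any other such family with the same symplectic products, and (ii) that this fails for $T<2R$ when there are at least $n$ waves, and already for one wave if the domain is centrally symmetric. The deformations are large: they shrink the domain to a small cavity, in which the control is carried out.

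## Introduction

A wave enclosed in a cavity can be modified by moving the walls, as happens to light between moving mirrors. The equation contains no forcing, and the same motion acts on every wave in the cavity. We determine which transformations of finitely many waves can be produced in this way, and how long this takes.

Controllability by the shape of the domain was studied by Chenais and Zuazua [9] for the Laplace equation. Touboul [23] formulated it for the heat and wave equations in time-dependent domains. His statement for waves is local. It concerns one solution, a time at least twice the diameter, and targets on a subdomain $\omega$ close to the uncontrolled trace, and it assumes a lower bound on the normal derivative of the reference solution. We treat the global problem, for the whole state and for several waves at once. Unlike [23], we take no source term and do not require the domain to contain a fixed set $\omega$.

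The data are:

- a smooth bounded domain $\Omega\subset\mathbb R^n$ and a time $T>0$;
- two families $U=(U_1,\dots,U_N)$ and $V=(V_1,\dots,V_N)$ of *smooth states*, that is, real pairs $(y^0,y^1)\in C^\infty(\overline\Omega)^2$ with $\Delta^jy^0=\Delta^jy^1=0$ on $\partial\Omega$ for all $j\ge0$.

A *motion* of class $C^k$, $k\ge3$, is a $C^k$ family of embeddings $h(t,\cdot):\overline\Omega\to\mathbb R^n$ with $|\partial_th|<1$. It is *admissible* on $[0,T]$ if $h(t,\cdot)$ is the identity near $t=0$ and $t=T$. Put $\Omega(t)=h(t,\Omega)$. The motion *steers $U$ to $V$* if, for each $i$, the solution of
$$
\Box y_i:=\partial_t^2y_i-\Delta y_i=0\ \text{ in }\Omega(t),\qquad y_i=0\ \text{ on }\partial\Omega(t),\qquad (y_i,\partial_ty_i)(0)=U_i
$$
satisfies $(y_i,\partial_ty_i)(T)=V_i$.

Every motion preserves linear independence and the symplectic form
$$
\sigma\big((y^0,y^1),(z^0,z^1)\big)=\int(y^0z^1-y^1z^0)\,dx .
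$$
It therefore preserves the matrix $G(U)=(\sigma(U_i,U_j))_{i,j}$. Let $R$ be the circumradius of $\Omega$, the radius of the smallest closed ball containing it.

**Theorem A.** *Let $n\ge2$ and let $\overline\Omega$ be diffeomorphic to a closed ball. Let $T>2R$, $N\ge1$ and $3\le k<\infty$. Let $U$ and $V$ be linearly independent families of $N$ smooth states. An admissible motion of class $C^k$ steering $U$ to $V$ exists if and only if $G(U)=G(V)$.*

In particular, any nonzero smooth state can be steered exactly to any other, in a time that depends on neither.

Let $R_N$ be the largest circumradius of $N+1$ points of $\overline\Omega$. Then $2R_1=\operatorname{diam}\Omega$, and $R_N=R$ for $N\ge n$ by Helly's theorem.

**Theorem B.** *Let $\Omega$ be any smooth bounded domain and let $T<2R_N$. There are linearly independent families $U,V$ of $N$ smooth states, with $G(U)=G(V)=0$, such that no admissible motion steers $U$ to $V$.*

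The threshold $2R$ in Theorem A is thus optimal whenever $N\ge n$. It is optimal for every $N$ when $\operatorname{diam}\Omega=2R$, for instance when $\Omega$ is centrally symmetric. It can exceed the time a signal needs to cross the domain: for two waves in a slightly rounded equilateral triangle, it is close to $2/\sqrt3$ times the diameter.

The closest results on control by deformation concern the Schrödinger equation. Beauchard [3] obtained exact controllability near particular solutions in one dimension, using a Nash–Moser theorem. Duca, Joly and Turaev [12] obtained global approximate controllability in higher dimensions by slow deformations. For waves controlled by a potential, Ball, Marsden and Slemrod [1] and Pozzoli [20] proved approximate controllability, and Beauchard [4] proved local exact controllability in one dimension. Beauchard, Perrin and Pozzoli [5] recently determined a minimal time of approximate controllability on tori of dimension one and two. We know of no published result on exact simultaneous controllability of waves by deformation, or on its minimal time.

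The proof of Theorem A has three parts.

Section 2 proves approximate controllability, with no bound on the time, in a domain with rationally independent frequencies. The averaging argument is in the spirit of Boscain, Caponigro, Chambrion and Sigalotti [6]. The resonant coupling of modes by moving walls is familiar in physics [7].

Section 3 proves exact controllability near one well-chosen family. The linearized problem has one scalar control for $N$ identical equations. We arrange that the successive reflections of each ray observe all $N$ components, and we prove an observability inequality that survives small motions of the wall. The tools are the Hilbert Uniqueness Method [16], compactness and uniqueness [2], and matrix-valued defect measures [8, 14]. The regularity of the controls is obtained by commutation, an idea taken from [11, 13]. Differentiating with respect to the domain loses a derivative, so we use Moser's iteration [19] in place of the local surjectivity theorem invoked in [23].

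Section 4 shrinks the domain at constant speed. The dilation multiplier of Morawetz [18] shows that the rescaled states stay in a compact set. The long controls of Sections 2 and 3 can then be performed in a tiny cavity, where they take almost no time. That section also proves Theorem B.

## 1. The wave equation in a moving domain

For a smooth bounded domain $O$, let $A(y^0,y^1)=(y^1,\Delta y^0)$ act on $H^1_0(O)\times L^2(O)$ with the energy norm. Let $D^s$, $s\in\mathbb Z$, be the associated scale, with $\|U\|_s=\|A^sU\|_0$. The smooth states form $D^\infty=\bigcap_sD^s$. The group $e^{tA}$ is isometric on each $D^s$, and $\sigma$ puts $D^{-1}$ and $D^0$ in duality. We use the same notation for families, with $\sigma(U,Z)=\sum_i\sigma(U_i,Z_i)$.

### 1.1. The perturbed problem

The vector field $\partial_t+\partial_th\cdot\nabla$ is timelike and tangent to the wall, so the classical energy method applies [15, §24.1]. Finite-energy solutions exist and are unique in both time directions. Their supports propagate at speed at most one. A smooth motion that is at rest near its endpoints induces isomorphisms of the spaces $D^s$, $s\ge0$.

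We need quantitative estimates near the unit ball $B$. Write $x=r\theta$ with $\theta\in\mathbb S=\partial B$. Let $I$ be a compact interval and $\Sigma=I\times\mathbb S$. Denote $C^s$ norms by $|\cdot|_s$. Fix a smooth function $\kappa(r)$ equal to $0$ for $r\le1/2$ and to $1$ near $r=1$. For $\varphi\in C^\infty(\Sigma)$ with $|\varphi|_3$ small, set
$$
h_\varphi(t,x)=\big(1+\kappa(r)\varphi(t,\theta)\big)x .
$$
If $v(t,x)=y(t,h_\varphi(t,x))$, then $\Box y$ becomes
$$
L_\varphi v=\Box v+\sum_{1\le|\alpha|\le2}c_\alpha\partial^\alpha v .
$$
The $c_\alpha$ depend smoothly on $x$ and on the derivatives of $\varphi$ of order at most two. They vanish if $\varphi=0$ or $r\le1/2$. The sum contains no term in $\partial_t^2$.

Put
$$
[v]_s=\sup_{t\in I}\sum_{|\alpha|\le s+1}\|\partial^\alpha v(t)\|_{L^2(B)}+\|\partial_rv\|_{H^s(\Sigma)} .
$$
For smooth $v$ and any $t_0\in I$, the energy inequality with boundary traces reads
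$$
[v]_s\le C_s\Big(\sum_{|\alpha|\le s+1}\|\partial^\alpha v(t_0)\|_{L^2}+\|L_\varphi v\|_{H^s(I\times B)}+\|v\|_{H^{s+1}(\Sigma)}+|\varphi|_{s+3}[v]_0\Big),\tag{1}
$$
where the last term is absent for $s=0$. The case $s\ge1$ follows from the case $s=0$ in the usual way. One differentiates tangentially, recovers normal derivatives from the equation, and bounds commutators by the interpolation inequality
$$
|a|_{i+l}\|f\|_{H^j}\le C\big(|a|_l\|f\|_{H^{i+j}}+|a|_{i+j+l}\|f\|_{L^2}\big).\tag{2}
$$
Inequality (2) also holds with the scale $H^s$ replaced by $C^s$ or $D^s$.

Let $L_\varphi z=0$ with $z|_\Sigma=0$, and let $w$ be smooth. Green's formula in the moving domain gives
$$
\Big[\sigma(w,z)\Big]_{\min I}^{\max I}=\int_\Sigma m\,w\,\partial_rz-\int_{I\times B}J\,(L_\varphi w)\,z .\tag{3}
$$
Here $\sigma$ is evaluated on the corresponding physical states and $J$ is the Jacobian of $h_\varphi$. The weight $m>0$ is a smooth function of $\varphi$ and its first derivatives, equal to $1$ when $\varphi=0$.

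### 1.2. Linearized problem

Let $O=h_{\varphi_*}(B)$, with $\varphi_*$ independent of time. Consider $\varphi=\varphi_*+\psi$, with $\psi$ compactly supported in time. A solution equal to $e^{tA}U$ before the motion equals $e^{tA}S_\psi U$ after it. This defines the operator $S_\psi$, and $S_0$ is the identity.

For $U\in D^\infty$, applying (1) to difference quotients shows that $S_\psi U$ is differentiable in $\psi$, in every $D^s$, with a quadratic remainder. As in [23], the derivative in the direction $\psi'$ is the outgoing state of the solution of
$$
L_\varphi w=0,\qquad w=0\text{ for }t\ll0,\qquad w|_\Sigma=-\psi'q,\qquad q=\frac{\partial_rv}{1+\varphi}.\tag{4}
$$
Here $v$ is the pulled-back solution issued from $U$. Indeed, $w$ is the pull-back of the variation of $y$ at a fixed physical point, and its boundary value comes from differentiating $y(t,(1+\varphi)\theta)=0$.

Let $z$ be the *adjoint state*, the pulled-back solution equal to $e^{tA}Z$ after the motion. By (3),
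$$
\sigma\big(\partial_\psi(S_\psi U)\psi',Z\big)=-\int_\Sigma\psi'\,m\,q\cdot\partial_rz .\tag{5}
$$
For families, $q$ and $z$ take values in $\mathbb R^N$.

## 2. Approximate controllability in a non-resonant domain

Let $\lambda_j^2$ and $e_j$ be the Dirichlet eigenvalues and eigenfunctions of $O$. We call $O$ *non-resonant* if the $\lambda_j>0$ are linearly independent over $\mathbb Q$.

**Lemma 2.1.** *If $n\ge2$, there are $\varphi_*\in C^\infty(\mathbb S)$, arbitrarily small in $C^\infty$, such that $h_{\varphi_*}(B)$ is non-resonant.*

*Proof.* We use the following case of a theorem of Privat and Sigalotti [21, Theorem 3 of the arXiv version]. For each $M$, let $F_M$ be real analytic on $\mathbb R^M$. Suppose that for each $M$ some bi-Lipschitz image of the ball has its first $M$ Dirichlet eigenvalues simple and outside the zero set of $F_M$. Then a generic smooth topological ball, in the $C^\infty$ topology, has this property for all $M$.

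Take
$$
F_M(\mu)=\prod_{a\in\mathbb Z^M,\ 0<|a|_\infty\le M}\ \sum_{j\le M}a_j\sqrt{\mu_j}.
$$
This product is even in each $\sqrt{\mu_j}$, so it is a polynomial in $\mu$. For small $\ell$, the first $M$ eigenvalues of the box $(0,1)\times(0,\ell)^{n-1}$ are $\pi^2j^2+c$, where $c=(n-1)\pi^2/\ell^2$. The analytic functions $c\mapsto\sqrt{\pi^2j^2+c}$ have distinct branch points, so they are linearly independent. Hence $F_M\ne0$ for a suitable $\ell$. ∎

Fix such a domain $O$. The *mode* $E_j$ is the plane spanned by $(e_j,0)$ and $(0,e_j)$. Let $\mathbb T$ be the group of operators that rotate each $E_j$ by an arbitrary angle. By Kronecker's theorem, $\{e^{tA}:t\ge t_1\}$ is strongly dense in $\mathbb T$ for every $t_1$.

For $\beta\in C_c^\infty(\mathbb R\times\partial O)$, put
$$
b_\beta(U,Z)=\int\beta\,\partial_\nu y\,\partial_\nu z ,
$$
where $y,z$ are the free waves in $O$ with data $U,Z$. By (1), this symmetric form is continuous on $D^0$.

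For $j\ne l$, consider the four elements $\Theta\in\mathbb T$ that act by signs $\epsilon_j,\epsilon_l$ on $E_j,E_l$ and as the identity on the other modes. If $U^j$ denotes the component of $U$ in $E_j$, then
$$
\frac14\sum_\Theta\epsilon_j\epsilon_l\,b_\beta(\Theta U,\Theta Z)=b_\beta(U^j,Z^l)+b_\beta(U^l,Z^j).\tag{6}
$$
*Every symmetric form coupling $E_j$ with $E_l$ arises in (6), even when $\beta$ is supported in a prescribed open time interval.* Indeed, the four products of $\cos\lambda_jt,\ \sin\lambda_jt$ with $\cos\lambda_lt,\ \sin\lambda_lt$ are linearly independent. Moreover $\partial_\nu e_j\,\partial_\nu e_l\not\equiv0$, since by Holmgren's theorem neither factor vanishes on an open part of $\partial O$.

**Proposition 2.2.** *Let $U,Y$ be families of smooth states of $O$ with $G(U)=G(Y)$ invertible. For every integer $s\ge0$, every $\rho>0$ and every $t_0$, there is a smooth $\psi$, compactly supported in $\{t<t_0\}$ and with $|\psi|_3$ small, such that $\|S_\psi U-Y\|_s<\rho$.*

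*Proof.* Let $\mathcal S$ be the strong closure of these operators $S_\psi$ among bounded operators on $D^s$.

**(i) Products and conjugates.** Performing a motion earlier by a time $t$ replaces $S_\psi$ by $e^{tA}S_\psi e^{-tA}$. So $\mathcal S$ is invariant under conjugation by $\mathbb T$. For large $t$, the operator $S_{\psi_1}e^{tA}S_{\psi_2}e^{-tA}$ comes from two successive motions. Letting $e^{tA}$ tend to the identity gives $S_{\psi_1}S_{\psi_2}\in\mathcal S$. Multiplication is separately continuous, so $\mathcal S$ is a semigroup.

**(ii) A norm bound.** For fixed $\psi$ we claim that
$$
\|S_{\varepsilon\psi}\|_{\mathcal L(D^s)}\le1+C|\varepsilon| .
$$
Pulled back to $O$, the equation becomes $\Box v=\varepsilon P_\varepsilon v$. The operator $P_\varepsilon$ has order two, with coefficients bounded in $C^\infty$ and compactly supported in time. For a smooth incoming state $X$, put $u=\partial_t^sv$. Then
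$$
\|S_{\varepsilon\psi}X\|_s^2-\|X\|_s^2=2\varepsilon\iint(\partial_t^sP_\varepsilon v)\,\partial_tu .
$$
The terms with $s+2$ derivatives of $v$ are integrated by parts using
$$
2\,\partial_a\partial_bu\,\partial_tu=\partial_a(\partial_bu\,\partial_tu)+\partial_b(\partial_au\,\partial_tu)-\partial_t(\partial_au\,\partial_bu).
$$
No boundary term appears, because $\partial_tu=0$ on $\partial O$. By (1), the integral is $O(\|X\|_s^2)$, which proves the claim.

**(iii) Coupling two modes.** With $\Theta$ as in (6), let
$$
F(\varepsilon)=\prod_\Theta\Theta\,S_{\epsilon_j\epsilon_l\varepsilon\psi}\,\Theta\in\mathcal S .
$$
Then $\|F(\varepsilon)\|\le e^{C|\varepsilon|}$, and $F(\varepsilon)X=X+\varepsilon KX+o(\varepsilon)$ for $X\in D^\infty$. By (5), the form $\sigma(K\cdot,\cdot)$ is $-4$ times (6), where $\beta$ is $\psi$ times a fixed positive function. Thus $K$ has finite rank. By the choice of $\psi$, it can be any Hamiltonian matrix coupling $E_j$ with $E_l$.

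Chernoff's product formula [10] says that such a norm bound and expansion imply $F(t/M)^M\to e^{tK}$ strongly as $M\to\infty$. Hence $e^{tK}\in\mathcal S$ for all real $t$.

Let $M\ge2$, and extend symplectic maps $g$ of $E_1\oplus\dots\oplus E_M$ by the identity. Those with $g,g^{-1}\in\mathcal S$ form a closed subgroup. Its Lie algebra contains every Hamiltonian $\ell\ell'$, where $\ell,\ell'$ are linear forms on two different modes. If $x,\xi$ are canonical coordinates on the second mode, then $\{\ell x,\ell\xi\}=\pm\ell^2$. So it contains all quadratic Hamiltonians, and the subgroup is the whole symplectic group.

**(iv) Conclusion.** Let $\Pi_M$ project onto the first $M$ modes, and let $G=G(U)$. The map $C\mapsto CGC^{\mathsf T}$ into antisymmetric matrices is a submersion at the identity. So there are matrices $C_M,C_M'$ tending to the identity such that $C_M^{-1}\Pi_MU$ and $C_M'^{-1}\Pi_MY$ both have matrix $G$. Completing both families to symplectic bases gives a symplectic $g_M$ that maps the first to the second. Then $g_M\in\mathcal S$ and
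$$
g_MU=C_MC_M'^{-1}\Pi_MY+(1-\Pi_M)U\longrightarrow Y\quad\text{in }D^s .\qquad∎
$$

## 3. Local exact controllability

Throughout this section $N$ is even.

### 3.1. The reference state in the ball

**Lemma 3.1.** *There are $T_0>2$ and a smooth $\mathbb R^N$-valued Dirichlet wave $\bar y$ in $B$ whose normal derivative $\bar q=\partial_r\bar y$ has the following properties.*

*(a) For every billiard trajectory of $B$ with transversal reflections, the values of $\bar q$ at the reflection points with $0<t<T_0$ span $\mathbb R^N$.*

*(b) $\bar q=q_0(t)+q_1(t,\theta)$, where the smallest eigenvalue of $\int_0^1q_0q_0^{\mathsf T}dt$ exceeds $\sup|q_1|^2$.*

*Proof.* Using $N$ radial eigenfunctions, we obtain a trace $q_0(t)$ whose components are cosines with distinct frequencies. Then (b) holds for all small $q_1$. The values of $q_0$ at some $N$ times in $(0,1)$ form a basis. So there is $\ell_0>0$ such that (a) holds for all small $q_1$ and all trajectories with chords shorter than $\ell_0$.

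Put $K=2n+N-1$ and $T_0=2K+2$. Every remaining trajectory has $K$ consecutive reflections
$$
P_i=\big(t_0+i\ell,\ \cos(i\gamma)\,u+\sin(i\gamma)\,u'\big),\qquad0\le i<K .
$$
Here $t_0\in[1,3]$, the vectors $u,u'$ are orthonormal, $0<\gamma\le\pi$, and $\ell=2\sin(\gamma/2)\ge\ell_0$. These parameters range over a compact manifold with corners, of dimension $2n-1$.

The eigenfunctions of angular degree one provide the complexified traces $e^{\mathrm i\mu_jt}(u+\mathrm iu')\cdot\theta$, where the $\mu_j$ are the positive zeros of the Bessel function $J_{n/2}$. Along $(P_i)$, such a trace is a geometric sequence with ratio $e^{\mathrm i(\mu_j\ell+\gamma)}$.

Since $n/2>1/2$, Sturm comparison gives $\mu_{j+1}-\mu_j>\pi$ and $\mu_{j+1}-\mu_j\to\pi$. So the quotients of consecutive ratios take infinitely many values, and hence so do the ratios. By the Vandermonde determinant, evaluation at $P_0,\dots,P_{K-1}$ maps the real traces onto $\mathbb R^K$. By compactness, one finite-dimensional space $\mathcal T$ of traces has this property for all the parameters.

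Consider the triples consisting of a parameter, a unit vector $a\in\mathbb R^N$ and $q_1\in\mathcal T^N$ such that
$$
a\cdot(q_0+q_1)(P_i)=0\qquad(0\le i<K).
$$
They form a manifold with corners of dimension $\dim\mathcal T^N+(2n-1)+(N-1)-K=\dim\mathcal T^N-1$. Its projection to $\mathcal T^N$ has measure zero. Any small $q_1$ outside this projection satisfies (a). ∎

### 3.2. Observability of the adjoint state

**Lemma 3.2.** *Let $I=[0,T_0]$. There are an integer $d_*$ and constants $\varepsilon_*,C>0$ with the following property. Let $|\varphi|_{d_*}\le\varepsilon_*$, and let $p$ be continuous with $|p-\bar q|_0\le\varepsilon_*$. Then every smooth $\mathbb R^N$-valued solution of $L_\varphi z=0$, $z|_\Sigma=0$, satisfies*
$$
[z]_0\le C\big(\|p\cdot\partial_rz\|_{L^2(\Sigma)}+\|z\|_{L^2(I\times B)}\big).
$$

*Proof.* Otherwise there are $\varphi_j\to0$ in $C^\infty$ and solutions $z_j$ such that, with $g_j=\partial_rz_j|_\Sigma$,
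$$
[z_j]_0=1,\qquad z_j\to0\text{ in }L^2,\qquad\bar q\cdot g_j\to0\text{ in }L^2 .
$$
Write $L_j,h_j,m_j$ for the objects attached to $\varphi_j$. Formula (3), with $w$ a test function, gives $g_j\rightharpoonup0$.

By [14], a subsequence has a defect measure $\mu$. This is a nonnegative Hermitian matrix of measures on the cosphere bundle of $(0,T_0)\times\mathbb S$. For each compactly supported pseudodifferential operator $P$ of order zero, with principal symbol $P_0$, it satisfies $\langle Pg_j^i,g_j^l\rangle\to\int P_0\,d\mu^{il}$. We have $\mu\bar q=0$. We show that $\mu\ne0$, and then that $\mu=0$. Covectors on $\Sigma$ are written $(\tau,\xi)$.

**(i) Multiplier identities.** Let $I'$ be an open subinterval of $I$. Let $v_j$ be smooth real functions vanishing on $\Sigma$, bounded in $H^1(I'\times B)$, with $\partial_rv_j$ bounded in $L^2(I'\times\mathbb S)$. Assume that $v_j\to0$ and $L_jv_j\to0$ in $L^2(I'\times B)$.

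Multiply the equation by $\alpha\partial_tv_j$, $\alpha v_j$ and $\alpha r\partial_rv_j$, where $\alpha\in C_c^\infty(I')$. After integration by parts, $L_j-\Box$ contributes $o(1)$. The first multiplier gives conservation of energy, the second gives equipartition, and the third gives the Rellich identity. So along a subsequence there is a constant $\mathcal E\ge0$ with
$$
\iint\alpha|\partial_tv_j|^2\to\mathcal E\!\int\!\alpha,\qquad\iint\alpha|\nabla v_j|^2\to\mathcal E\!\int\!\alpha,\tag{7}
$$
$$
\int_\Sigma\alpha|\partial_rv_j|^2=2\mathcal E\!\int\!\alpha-2\iint\alpha'\,\partial_tv_j\;r\partial_rv_j+o(1).\tag{8}
$$

Apply this to each component of $z_j$. If $\mu=0$, then $\mathcal E\int\alpha\le\mathcal E\int|\alpha'|$. Since $T_0>2$, we can choose $\alpha$ with $\int\alpha>\int|\alpha'|$, so $\mathcal E=0$. Then (1) gives $[z_j]_0\to0$, a contradiction. Thus $\mu\ne0$.

**(ii) The glancing and elliptic set $\mathcal G=\{|\xi|\ge|\tau|\}$.** For small $\delta>0$, take a classical symbol $\varpi(\tau,\lambda)$ of order zero, even in $\tau$, with values in $[0,1]$. We require $\varpi=0$ for $\lambda\le\max(1,(1-2\delta)|\tau|)$ and $\varpi=1$ for $\lambda\ge\max(2,(1-\delta)|\tau|)$. The operator
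$$
\Pi=\varpi\big(D_t,\sqrt{-\Delta_{\mathbb S}}\big)
$$
is pseudodifferential of order zero in $(t,\theta)$ [22]. It has norm at most one and commutes with $\partial_t$, $\partial_r$, $\Delta_{\mathbb S}$ and $\Box$.

Take $a\in\mathbb R^N$, an interval $I'\Subset(0,T_0)$, and $\zeta\in C_c^\infty(0,T_0)$ equal to $1$ near $\overline{I'}$. We claim that step (i) applies to
$$
v_j=\Pi(\zeta\,a\cdot z_j).
$$
Only the convergence $L_jv_j\to0$ needs proof. Multiply $L_j$ by a function tending to $1$, so that $L_j-\Box$ has no term in $\partial_r^2$. Then $[L_j,\Pi]$ tends to zero in norm from $H^1$ to $L^2$. The remaining term is
$$
\Pi[L_j,\zeta](a\cdot z_j)=\Pi(2\zeta'\partial_t+\zeta'')(a\cdot z_j)+o(1).
$$
It tends to zero on $I'$, because the kernel of $\Pi$ is smooth off the diagonal and $z_j\to0$ in $L^2$.

The support of $\varpi$ gives, after commuting $\alpha$ with $\Pi$,
$$
\|\alpha\nabla_\theta v_j\|^2\ge(1-2\delta)^2\|\alpha\partial_tv_j\|^2+o(1).
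$$
In $B$ we have $|\nabla v|^2\ge|\partial_rv|^2+|\nabla_\theta v|^2$. So (7) yields $\limsup\|\alpha\partial_rv_j\|^2\le4\delta\,\mathcal E\int\alpha^2$, where $\mathcal E=\mathcal E_\delta$ is bounded uniformly in $\delta$. With $\varpi_0$ the principal symbol of $\Pi$, identity (8) becomes
$$
\int\alpha\,\varpi_0^2\;d(a^{\mathsf T}\mu a)=2\mathcal E_\delta\int\alpha+O(\sqrt\delta).
$$

Let $\delta\to0$ along a sequence for which $\mathcal E_\delta$ converges. It follows that the projection of $\mathbf 1_{\mathcal G}\operatorname{Re}\mu$ on the time axis is $\mathsf E\,dt$, for a constant matrix $\mathsf E\ge0$. Since $\mu q_0=-\mu q_1$,
$$
\int_0^1q_0^{\mathsf T}\mathsf Eq_0\,dt=\int_{\mathcal G\cap\{0<t<1\}}q_1^{\mathsf T}\,d\mu\,q_1\le\sup|q_1|^2\operatorname{tr}\mathsf E .
$$
Lemma 3.1(b) forces $\mathsf E=0$. Hence $\mu$ vanishes on $\mathcal G$.

**(iii) The hyperbolic set $\{|\xi|<|\tau|\}$.** A point $\varrho_1$ of this set determines a light ray entering $B$ transversally at a time $t_1$. The ray leaves $B$ at a time $t_2$, where its covector restricts to a point $\varrho_2=\mathcal B(\varrho_1)$. The map $\mathcal B$ is the billiard map. Suppose that $0<t_1<t_2<T_0$.

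Extend the ray to a straight line. Let $Q$ be a compactly supported pseudodifferential operator of order zero on $\mathbb R^n$. We take it elliptic at the position and covector of this line at $t=0$, and microlocally supported close to them. For $f\in C_c^\infty(\mathbb R^n)$, let $u=e^{\pm\mathrm it|D|}Qf$, with the sign of $\tau$. Take $\zeta\in C_c^\infty(0,T_0)$ equal to $1$ near $[t_1,t_2]$.

Apply (3) with $w=\zeta\,u\circ h_j$. On the support of $\zeta'$, the rays carrying the singularities of $u$ stay away from $\overline B$. Therefore
$$
\Big|\int_\Sigma m_j\zeta\,(u\circ h_j)\,g_j\Big|\le C\|f\|_{L^2}\|z_j\|_{L^2}.
$$
Up to uniformly smoothing operators, the map $f\mapsto m_j\zeta\,u\circ h_j|_\Sigma$ is a sum $F_{j,1}+F_{j,2}$, localized near the entry and exit points. Each term has phase $h_j(t,\theta)\cdot\eta\pm t|\eta|$. By transversality, the mixed Hessian of this phase in $(t,\theta)$ and $\eta$ is invertible. So each term is a Fourier integral operator of order zero associated with a canonical graph. Since $g_j\rightharpoonup0$, we obtain
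$$
F_{j,1}^*g_j+F_{j,2}^*g_j\to0\quad\text{in }L^2(\mathbb R^n).\tag{9}
$$

Let $P$ be a scalar pseudodifferential operator of order zero on $\mathbb R^n$. By the calculus of canonical graphs [15, §25.3], the operators $F_{j,l}PF_{j,l}^*$ are pseudodifferential of order zero. They converge in operator norm, because the phases and amplitudes converge in $C^\infty$. The limit has principal symbol $w_l\,P_0\circ\chi_l^{-1}$. Here $\chi_1$ and $\chi_2$ send a line to its entry and exit covectors, and $w_l>0$ near $\varrho_l$. Thus (9) gives
$$
\int w_1\,P_0\circ\chi_1^{-1}\,d\mu=\int w_2\,P_0\circ\chi_2^{-1}\,d\mu .
$$
Near $\varrho_2$, the measure $\mu$ is therefore a positive *scalar* function times $\mathcal B_*\mu$.

Write $\mu=\mathsf M\operatorname{tr}\mu$, with $\operatorname{tr}\mathsf M=1$. We have shown that $\mathcal B$ preserves null sets and that $\mathsf M\circ\mathcal B=\mathsf M$ almost everywhere. Also $\mathsf M\bar q=0$ almost everywhere. So for almost every $\varrho$, the matrix $\mathsf M(\varrho)$ annihilates the values of $\bar q$ at all reflections of its trajectory in $(0,T_0)$. Lemma 3.1(a) gives $\mathsf M(\varrho)=0$. Hence $\mu$ vanishes on the hyperbolic set too, which contradicts step (i). ∎

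### 3.3. Unique continuation

We now fix a non-resonant domain $O=h_{\varphi_*}(B)$ and a family $Y$ of $N$ smooth states of $O$ such that:

1. $|\varphi_*|_{d_*}<\varepsilon_*/2$, and the vector $q$ given by (4) for the free wave $e^{tA}Y$ satisfies $|mq-\bar q|<\varepsilon_*/2$ on $[0,T_0]\times\mathbb S$;
2. $G(Y)$ is invertible;
3. there are three disjoint finite sets of modes, on each of which the projections of $Y_1,\dots,Y_N$ are linearly independent.

To obtain the first property, start from $\bar y$ and pass from $B$ to $O$ during $[-1,0]$ by a motion $h_{\zeta(t)\varphi_*}$. By (1), the resulting solution tends to $\bar y$ in $C^1$ as $\varphi_*\to0$ in $C^\infty$. Lemma 2.1 provides a suitable $\varphi_*$. The other two properties are the non-vanishing of nontrivial polynomials in finitely many coefficients of $Y$, so they hold after a small perturbation.

**Lemma 3.3.** *There is $T_1\ge T_0$ with the following property. Let $Z\in(D^0)^N$, and let $y,z$ be the free waves with data $Y,Z$. If $\partial_\nu y\cdot\partial_\nu z=0$ on $(0,T_1)\times\partial O$, then $Z=\mathfrak aY$ for an antisymmetric matrix $\mathfrak a$.*

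*Proof.* Lemma 3.2 extends to finite-energy solutions by density. By compactness, the spaces of such $Z$ are finite dimensional. They decrease with $T_1$, so they are eventually constant. For large $T_1$, the identity therefore holds for all $t>0$.

It follows that $\sum_ib_\beta(\Theta Y_i,\Theta Z_i)=0$ for $\beta$ supported in $\{t>0\}$ and $\Theta=e^{tA}$, $t\ge0$. By density, the same holds for all $\Theta\in\mathbb T$. For linear forms $\ell,\ell'$ depending on finitely many modes, put
$$
\mathcal Q(\ell,\ell')=\sum_i\big(\ell(Y_i)\ell'(Z_i)+\ell'(Y_i)\ell(Z_i)\big).
$$
By (6), this vanishes when $\ell$ and $\ell'$ depend on disjoint sets of modes.

Let $\ell$ depend on one mode. Two of the three sets in property 3 avoid that mode. Choose forms $\ell'$ and $\ell''$ on these two sets that agree with $\ell$ on all the $Y_i$. Then
$$
0=\mathcal Q(\ell-\ell',\ell-\ell'')=\mathcal Q(\ell,\ell).
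$$
Hence $\mathcal Q=0$.

Finally, choose forms $\ell_j$ with $\ell_j(Y_i)=\delta_{ij}$. The relation $\mathcal Q(\ell_j,\cdot)=0$ gives $Z_j=-\sum_i\ell_j(Z_i)Y_i$. The relation $\mathcal Q(\ell_j,\ell_i)=0$ says that these coefficients are antisymmetric. ∎

### 3.4. Surjectivity of the linearized map

The solutions $\mathfrak aY$ reflect the conservation of $G$. We compensate for them by an auxiliary unknown, which will turn out to be zero.

Let $I=[-1,T_1+1]$. Fix a smooth $\chi(t)$ equal to $1$ on $[0,T_1]$ and supported in $(-\frac12,T_1+\frac12)$. From now on, $\psi$ is supported in $-\frac12\le t\le T_1+\frac12$. Choose a family $W$ of smooth states with $\sigma(W_j,Y_i)=\delta_{ij}$. For $u=(\psi,\mathfrak b)$, with $\mathfrak b$ an antisymmetric matrix, set
$$
|u|_s=|\psi|_s+|\mathfrak b|,\qquad\Phi(u)=S_\psi U+\mathfrak bW .
$$

**Lemma 3.4.** *There is an integer $d$ such that, for each integer $s_1\ge d$, the following holds for some $\varepsilon,C>0$. Let $u$ and $U$ be smooth, with $|u|_d+\|U-Y\|_{s_1+d}\le\varepsilon$. For each smooth family $F$ there is $u'=(\psi',\mathfrak b')$, with $\psi'$ supported in $\operatorname{supp}\chi\times\mathbb S$, such that $\Phi'(u)u'=F$ and*
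$$
|u'|_s\le C\big(\|F\|_{s+d}+(1+|u|_{s+d})\|F\|_0\big),\qquad0\le s\le s_1 .\tag{10}
$$

*Proof.* Let $d_0=\max(d_*,n+5)$ and $d=d_0+n$. All regularity indices $s,j$ below are at most $s_1+n$. Put $p=\chi mq$. By (1), (2) and Sobolev embedding,
$$
|p|_{j+1}+|\varphi|_{j+5}\le C(1+|\psi|_{j+d_0}).\tag{11}
$$
As $\varepsilon\to0$, the function $p$ tends uniformly to its value at $\psi=0$, $U=Y$.

**(i) The Gramian.** For a family $Z$ with adjoint state $z$, let $\mathfrak c(Z)$ be the antisymmetric part of the matrix $(\sigma(W_j,Z_i))_{i,j}$. Then $\mathfrak c(\mathfrak aY)=\mathfrak a$ for antisymmetric $\mathfrak a$. Define
$$
u'(Z)=\big(-\chi\,p\cdot\partial_rz,\ \mathfrak c(Z)\big),\qquad\Lambda Z=\Phi'(u)u'(Z).
$$
By (5),
$$
\sigma(\Lambda Z,Z')=\int_\Sigma(p\cdot\partial_rz)(p\cdot\partial_rz')+\mathfrak c(Z):\mathfrak c(Z').
$$

For small $\varepsilon$, this bounded form is uniformly coercive on $D^0$. Otherwise, take a sequence with $\varepsilon\to0$, $\|Z\|_0=1$ and $\sigma(\Lambda Z,Z)\to0$. Along a subsequence, $Z$, $z$ and $\partial_rz$ converge weakly, and $z$ converges strongly in $L^2$. The limit satisfies the hypothesis of Lemma 3.3 and has $\mathfrak c=0$, so it is zero. Lemma 3.2 and (1) then give $\|Z\|_0\to0$, a contradiction. Thus $\Lambda:D^0\to D^{-1}$ has a uniformly bounded inverse.

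**(ii) A commutator estimate.** Let $Z$ be smooth, and put $M_j=\|Z\|_j+(1+|\psi|_{j+d_0})\|Z\|_0$. By (2),
$$
(1+|\psi|_{i+d_0})M_j\le CM_{i+j}.\tag{12}
$$
We claim that, for $s\ge1$,
$$
\|A^s\Lambda Z-\Lambda A^sZ\|_{-1}\le C(\varepsilon M_s+M_{s-1}).\tag{13}
$$
The part of $\Lambda$ involving $\mathfrak c$ is smoothing and contributes $O(\|Z\|_0)$, so we omit it.

Let $w$ solve (4) with $\psi'=-\chi\,p\cdot\partial_rz$. Its boundary value is $m^{-1}p\,(p\cdot\partial_rz)$. From (1), (11) and (12), we have $[z]_j\le CM_j$, and $[w]_{j-1}\le CM_j$ for $j\ge1$.

The commutator $[\partial_t^s,L_\varphi]$ is a combination of the operators $(\partial_t^ic_\alpha)\partial^\alpha\partial_t^{s-i}$, $1\le i\le s$. Since $\varphi_*$ is independent of time, $|\partial_tc_\alpha|_1\le C\varepsilon$. Applied to $z$, the terms with $i=1$ are therefore $O(\varepsilon M_s)$ in $L^2$. The others are $O(M_{s-1})$, by (11) and (12). If $\tilde z$ is the adjoint state of $A^sZ$, then (1) gives
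$$
[\partial_t^sz-\tilde z]_0\le C(\varepsilon M_s+M_{s-1}).\tag{14}
$$

Now apply (3) to $\partial_t^sw$ and to the adjoint state $z'$ of a smooth $Z'$ with $\|Z'\|_0=1$:
$$
\sigma(A^s\Lambda Z,Z')=\int_\Sigma m\,\partial_t^sw\cdot\partial_rz'+\int_{I\times B}J\,[\partial_t^s,L_\varphi]w\cdot z' .
$$
In the second integral, every $\partial^\alpha$ of order two contains a spatial derivative. We move that derivative off $w$, with no boundary term since $z'|_\Sigma=0$. The term of index $i$ then involves only $[w]_{s-i}\le CM_{s+1-i}$. As before, the integral is $O(\varepsilon M_s+M_{s-1})$.

In the first integral, Leibniz's rule, (11) and (12) give
$$
m\,\partial_t^sw=p\,(p\cdot\partial_r\partial_t^sz)+O_{L^2(\Sigma)}(M_{s-1}).
$$
By (14) we may replace $\partial_t^sz$ by $\tilde z$, which leaves $\sigma(\Lambda A^sZ,Z')$. This proves (13).

**(iii) Regularity of the inverse.** For $0\le\vartheta\le1$, consider
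$$
\Lambda_\vartheta=(1-\vartheta)\Lambda A^s+\vartheta A^s\Lambda:D^s\to D^{-1}.
$$
For small $\varepsilon$, step (i), (13) and interpolation give
$$
\|Z\|_s\le C\big(\|\Lambda_\vartheta Z\|_{-1}+(1+|\psi|_{s+d_0})\|Z\|_0\big).
$$
These operators are thus semi-Fredholm, and their index is constant. The operator $\Lambda_0$ is bijective and $\Lambda_1$ is injective, so $\Lambda_1$ is bijective. Therefore $Z=\Lambda^{-1}F$ belongs to $D^{s_1+n}$, and
$$
M_s\le C\big(\|F\|_{s-1}+(1+|\psi|_{s+d_0})\|F\|_{-1}\big).
$$
Take $u'=u'(Z)$. Sobolev embedding gives $|u'|_s\le CM_{s+n}$, which implies (10). ∎

### 3.5. Local controllability result

**Proposition 3.5.** *For each integer $k\ge3$ there are $s$ and $\rho>0$ with the following property. Let $U,V$ be smooth families with $G(U)=G(V)$, $\|U-Y\|_s<\rho$ and $\|V-Y\|_s<\rho$. Then $S_\psi U=V$ for some $\psi\in C^k$, supported in the interior of $I\times\mathbb S$ and with $|\psi|_3$ small.*

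*Proof.* We may assume $k\ge d$. Put
$$
s_1=8(1+5d)(k+d),\qquad s=s_1+d,\qquad\gamma=(k+d)/s_1,\qquad\mathcal F(u)=\Phi(u)-V .
$$
For $u,u'$ small in $C^d$, estimate (1), applied to the solution and to its first and second variations, gives
$$
\|\mathcal F(u)\|_j\le C(1+|u|_{j+d})\quad(j\le s),\qquad\|\mathcal F'(u)u'\|_0\le C|u'|_d,
$$
$$
\|\mathcal F(u+u')-\mathcal F(u)-\mathcal F'(u)u'\|_0\le C|u'|_d^2 .
$$

Let $\mathcal J_\tau$ be standard smoothing operators, followed by a fixed time cutoff equal to $1$ on $\operatorname{supp}\chi$. They act as the identity on $\mathfrak b'$. For the corrections $u'$ of Lemma 3.4 and $a\le b$,
$$
|\mathcal J_\tau u'|_b\le C\tau^{b-a}|u'|_a,\qquad|u'-\mathcal J_\tau u'|_a\le C\tau^{a-b}|u'|_b .
$$
Start from $u_0=0$ and a large $\tau_0$. Let $u_j'$ solve $\mathcal F'(u_j)u_j'=\mathcal F(u_j)$ as in Lemma 3.4, and set
$$
u_{j+1}=u_j-\mathcal J_{\tau_j}u_j',\qquad\tau_{j+1}=\tau_j^{3/2}.
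$$

We prove by induction that $u_j$ stays small in $C^d$ and that
$$
\alpha_j:=\|\mathcal F(u_j)\|_0\le\tau_j^{-1},\qquad\beta_j:=1+|u_j|_{s_1+2d}\le\tau_j^{5d}.
$$
Once $\tau_0$ is fixed, this holds for $j=0$ if $\rho$ is small. If it holds up to $j$, then (10) and interpolation give
$$
|u_j'|_{s_1}\le C\beta_j,\qquad|u_j'|_k\le C\alpha_j^{1-\gamma}\beta_j^\gamma\le C\tau_j^{-7/8}.
$$
Consequently
$$
\beta_{j+1}\le C\tau_j^{7d},\qquad\alpha_{j+1}\le C\tau_j^{-7/4}+C\tau_j^{6d-s_1},\qquad|u_{j+1}|_k\le C\sum_{i\le j}\tau_i^{-7/8}.
$$
For large $\tau_0$ the induction closes.

Thus $u_j$ converges in $C^k$ to a small $u=(\psi,\mathfrak b)$. Passing to the limit in the equation gives $S_\psi U=V-\mathfrak bW$. Since $G$ is conserved,
$$
0=G(V-\mathfrak bW)-G(V)=-2\mathfrak b+O\big((\rho+|\mathfrak b|)\,|\mathfrak b|\big).
$$
Both $\rho$ and $|\mathfrak b|$ can be taken arbitrarily small, so $\mathfrak b=0$. ∎

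## 4. Controllability in optimal time

### 4.1. Shrinking the domain

Let $\Omega$ and $T$ be as in Theorem A, and place the origin so that $|x|\le R$ on $\Omega$. Choose $c$ and $t_1$ with
$$
2/T<c<1/R,\qquad1/c<t_1<T/2 .
$$
Let $a(t)$ be obtained by rounding the corner of $\min(1,c(t_1-t))$. Thus $|a'|\le c$, with $a=1$ near $0$ and $a=c(t_1-t)$ near $t_1$. The motion $a(t)x$ has speed at most $cR<1$.

We stop this contraction at a small scale $\delta$ and change the shape to $O$. Fix a smooth motion $h^\sharp(\tau,\cdot)$ of $\Omega$ such that:

- $h^\sharp(\tau,x)=-c\tau x$ for $\tau\le-2/c$;
- $h^\sharp$ is at rest, with image $O$, for all large $\tau$.

To construct it, first bring the homothety to rest, then follow an isotopy from $\Omega$ to $O$ slowly. Such an isotopy exists because any orientation-preserving embedding of $\overline B$ can be deformed by rescaling to its differential at $0$, and then to the identity.

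For small $\delta$, define on $[0,T/2]$
$$
h^\delta(t,x)=\begin{cases}a(t)\,x,&t\le t_1-2\delta/c,\\[2pt]\delta\,h^\sharp\big((t-t_1)/\delta,\,x\big),&t\ge t_1-2\delta/c.\end{cases}
$$
For a solution $y$ with initial state $U$, let $Q_\delta U$ be the state at $\tau=0$ of the rescaled wave
$$
\delta^{(n-1)/2}\,y(T/2+\delta\tau,\,\delta x),\qquad x\in O .
$$
This rescaling preserves $\sigma$, and hence so does $Q_\delta$.

**Lemma 4.1.** *If $U$ is a smooth state, then $Q_\delta U$ stays bounded in every $D^s(O)$ as $\delta\to0$.*

*Proof.* While $a=c(t_1-t)$, introduce the time $\tau$ with $d\tau=dt/a$, and put
$$
v(\tau,x)=a^{(n-1)/2}y(t,ax),\qquad X=x\cdot\nabla+n/2 .
$$
The wave equation becomes the autonomous problem
$$
(\partial_\tau+cX)^2v-\tfrac{c^2}4v=\Delta v\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega .
$$
On functions vanishing on $\partial\Omega$, the operator $X$ is antisymmetric and $\|Xv\|^2=\|x\cdot\nabla v\|^2-\frac{n^2}4\|v\|^2$. Multiplying by $\partial_\tau v$, we find that
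$$
\|\partial_\tau v\|^2+\|\nabla v\|^2-c^2\|x\cdot\nabla v\|^2+\tfrac{c^2(n^2-1)}4\|v\|^2
$$
is constant. It dominates $\|\partial_\tau v\|^2+(1-c^2R^2)\|\nabla v\|^2$.

The same conservation law holds for every $\partial_\tau^jv$. The operator $\Delta-c^2X^2$ is elliptic on $\overline\Omega$, because $cR<1$. By elliptic regularity and induction, all derivatives of $v$ are bounded uniformly in $\tau$.

Therefore $\delta^{(n-1)/2}y(t_1+\delta\tau,\delta x)$ has all its derivatives bounded at $\tau=-2/c$, uniformly in $\delta$. It next evolves for a fixed time under the fixed motion $h^\sharp$. After that it evolves freely in $O$, which preserves each norm $\|\cdot\|_s$. ∎

### 4.2. Proof of Theorem A

The condition $G(U)=G(V)$ is necessary by Green's formula. Assume that it holds.

**(i) Reduction.** We may suppose that $G(U)$ is invertible. Indeed, after the same linear recombination of both families, $\sigma$ is nondegenerate on the span of $U_1,\dots,U_{N'}$, and the remaining $U_l$ are $\sigma$-orthogonal to all the $U_i$. For $l>N'$, adjoin smooth states $U_l'$ with $\sigma(U_i,U_l')=\delta_{il}$. By adding combinations of $U_{N'+1},\dots,U_N$ to them, we can arrange that they are mutually $\sigma$-orthogonal. Do the same for $V$. The enlarged families have the same invertible matrix.

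Now $N$ is even, and Section 3 provides $O$, $Y$, $s$ and $\rho$. All invertible antisymmetric matrices of a given size are congruent. After another common recombination, $G(U)=G(V)=G(Y)$.

**(ii) Compactness.** Extend $h^\delta$ to $[0,T]$ by $h^\delta(T-t)=h^\delta(t)$. This motion is admissible. Its domain is $\delta O$ on an interval around $T/2$ whose length is bounded below as $\delta\to0$.

Let $Q_\delta'V$ be the rescaled state at $T/2$ of the solution with final state $V$. By Lemma 4.1, time reversal and the compactness of $D^{j+1}\subset D^j$, there is a sequence $\delta\to0$ along which
$$
Q_\delta U\to U^\infty,\qquad Q_\delta'V\to V^\infty\qquad\text{in every }D^j(O).
$$
Both limits have matrix $G(Y)$.

**(iii) Control in the small cavity.** Proposition 2.2 gives a smooth motion of $O$, taking place before the interval $I$, whose operator $S^-$ satisfies $\|S^-U^\infty-Y\|_s<\rho$. By time reversal, it also gives a smooth motion after $I$ whose operator $S^+$ satisfies $\|(S^+)^{-1}V^\infty-Y\|_s<\rho$.

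These two motions do not depend on $\delta$. For small $\delta$ in the sequence, Proposition 3.5 applies to $S^-Q_\delta U$ and $(S^+)^{-1}Q_\delta'V$. It gives a $C^k$ function $\psi_\delta$, supported in $I\times\mathbb S$, with
$$
S^+S_{\psi_\delta}S^-\,Q_\delta U=Q_\delta'V .
$$

The three motions together occupy an interval $[-\tau_*,\tau_*]$ that is independent of $\delta$. Scale them by $\delta$ in space and time, which does not change their speed. They then occupy $|t-T/2|\le\delta\tau_*$, where $h^\delta$ is at rest if $\delta$ is small. Inserting them into $h^\delta$ gives an admissible $C^k$ motion that steers $U$ to $V$. ∎

**Remark.** The hypothesis $n\ge2$ is necessary. In one dimension $y=F(t+x)-H(t-x)$, and each reflection passes a value of $F$ to $H$ or conversely (see [17]). The length of the interval of values taken by $F$ and $H$ on a time slice is therefore conserved. So no nonzero $U$ can be steered to $2U$.

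### 4.3. Proof of Theorem B

Choose $N+1$ points of $\overline\Omega$ with circumradius larger than $T/2$. Move them slightly so that they are distinct and lie in $\Omega$. Around them we can find disjoint closed balls $B_0,\dots,B_N\subset\Omega$ and $\eta>0$ such that
$$
\max_{0\le i\le N}\operatorname{dist}(x,B_i)>T/2+\eta\qquad\text{for all }x\in\mathbb R^n .
$$
Let $X_i=(f_i,0)$, with $f_i\ne0$ smooth and supported in $B_i$. Put
$$
U_1=X_0,\quad V_1=X_1,\qquad\qquad U_i=X_i,\quad V_i=X_1+X_i\quad(2\le i\le N).
$$
Both families are linearly independent, and $G(U)=G(V)=0$.

Suppose that a motion steers $U$ to $V$, with solutions $y_1,\dots,y_N$. Let $|t-T/2|<\eta$ and $x\in\Omega(t)$. Choose $i$ with $\operatorname{dist}(x,B_i)>T/2+\eta$. This distance exceeds both $t$ and $T-t$. We apply finite speed of propagation in each case.

- If $i=0$, then $y_1(t,x)=0$, because the initial state of $y_1$ is supported in $B_0$.
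- If $i=1$, then $y_1(t,x)=0$, because its final state is supported in $B_1$.
- If $i\ge2$, then both the initial state of $y_i$ and the final state of $y_i-y_1$ are supported in $B_i$. Both solutions vanish at $(t,x)$, so again $y_1(t,x)=0$.

Thus $y_1$ vanishes identically for $t$ near $T/2$. By uniqueness $U_1=0$, a contradiction. ∎

## Conclusion

In a smooth ball-like domain of dimension at least two, the symplectic products are the only obstruction to steering a finite independent family of smooth waves to another by moving the wall. Any time larger than the diameter of the circumscribed ball suffices. No smaller time does for $n$ or more waves, or for any number of waves in a centrally symmetric domain.

Several questions remain open. For $N<n$ in a general domain, we only locate the minimal time between $2R_N$ and $2R$, and we do not treat the critical time $T=2R$. The motions have arbitrary finite regularity, because the smallness required in Lemma 3.4 depends on the number of derivatives. Other topologies would require a version of Lemma 3.2 with diffractive rays. Finally, our bound on the time relies on shrinking the whole domain, so it does not apply when $\Omega(t)$ must contain a fixed subdomain, as in [23].
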